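# A necessary and sufficient condition for adaptive estimation in the symmetric log-concave location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the center $\theta$ of an unknown symmetric log-concave density whose Fisher information may be infinite. We call an estimator adaptive if it asymptotically matches the risk of the Pitman estimator, which knows the density, uniformly over Hellinger neighborhoods of radius $O(n^{-1/2})$. We prove that an adaptive estimator exists if and only if the Pitman estimator is asymptotically normal. Equivalently, the density is continuous and its score lies in the domain of attraction of the normal law; equivalently again, the efficiency $\mathcal E_n$ of the sample midrange tends to zero. One explicit estimator is adaptive in all these cases. In finite samples, the relative risk lost by not knowing the density lies between $c\,\mathcal E_n^{1/2}$ and $C\,\mathcal E_n^{1/3}$ near every symmetric log-concave density, and both exponents are attained. As a consequence, no sequence of estimators is efficient throughout the class, even pointwise.

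## 1 Introduction

Suppose $X_1,\dots,X_n$ are independent with density $g(\cdot-\theta)$, where $\theta\in\mathbb R$ and $g$ belongs to the class $\mathcal{SLC}_0$ of log-concave densities symmetric about zero. Both are unknown, and $\theta$ is the target. Stein (1956) argued that symmetry should allow $\theta$ to be estimated as accurately as if $g$ were known. Van Eeden (1970), Beran (1974), Sacks (1975) and Stone (1975) confirmed this when the Fisher information $\mathcal I_g$ is finite. Laha (2021) used log-concave density estimators to reduce the tuning of such procedures to one truncation level, under a Lipschitz condition on the score.

The requirement $\mathcal I_g<\infty$ excludes the uniform, semicircle and triangular densities. Even when it holds, $\mathcal I_g$ can be a poor guide. In Laha's simulations, every estimator falls far short of the information bound at a symmetrized beta density whose information is barely finite. Stein's question still makes sense in all these cases. For each $n$ and each known $g$, the minimax estimator is that of Pitman, and we may ask whether its risk can be matched without knowing $g$.

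Recent work answers this question at the level of rates. Kao, Xu and Zhang (2024) and Compton and Valiant (2025) attain the known-density rate up to logarithmic factors, the latter over all of $\mathcal{SLC}_0$. Wang and Gao (2026), whose work is the closest to ours, remove the logarithms and leave a universal constant factor. These results do not say whether that factor is a real loss. Gupta, Lee and Price (2023) obtain leading constant one in finite samples, but their benchmark is the information of a smoothed density, which gives the wrong rate at the uniform. In the negative direction, Klaassen (1979) showed that adaptive estimators cannot converge uniformly over all symmetric densities.

We determine exactly when ignorance of $g$ costs nothing. Adaptation is possible precisely when the Pitman estimator obeys a central limit theorem. Finite variance of the score is therefore not the right condition; the right one is membership in the normal domain of attraction. For instance, adaptation is possible at the triangular density, where $\mathcal I_g=\infty$, and impossible at the semicircle and uniform densities. The result follows from upper and lower bounds that hold at every $g\in\mathcal{SLC}_0$ with absolute constants. Both are expressed through one quantity, the efficiency of the midrange.

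### 1.1 Notation and terminology

For $g\in\mathcal{SLC}_0$, we write $G$ for the distribution function, $Q=G^{-1}$, $\psi=\log g$, and
$$J(u)=g(Q(u)),\qquad \Lambda(u)=J(u)/u,\qquad \mathcal K(u)=2\int_u^{1/2}J'(v)^2\,dv .$$
Derivatives of concave functions are right derivatives. The Hellinger distance is given by $H^2(f,g)=1-\int\sqrt{fg}$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$ norm of a random variable, and $x^\pm$ for positive and negative parts.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences; any further dependence is shown by a subscript. We write $x\asymp y$ if $cy\le x\le Cy$. Throughout, $n\ge n_0$ for an absolute constant $n_0$.

### 1.2 Problem set up

The risk of an estimator $T$ and the minimax risk for known $g$ are
$$R_n(T,g)=\sup_\theta E_{\theta,g}(T-\theta)^2,\qquad R_n(g)=\inf_T R_n(T,g).$$
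The infimum is attained by the Pitman estimator
$$\theta^*_g=\frac{\int t\prod_i g(X_i-t)\,dt}{\int\prod_i g(X_i-t)\,dt}.$$
The efficiency of the midrange $M_n=(X_{(1)}+X_{(n)})/2$ is
$$\mathcal E_n(g)=R_n(g)/R_n(M_n,g)\in(0,1].$$

**Definition 1.** Estimators $T_n$ are *adaptive along* a sequence $g_n\in\mathcal{SLC}_0$ if $R_n(T_n,f_n)/R_n(f_n)\to1$ whenever $f_n\in\mathcal{SLC}_0$ and $H(f_n,g_n)=O(n^{-1/2})$.

Some local uniformity is needed here, since otherwise $\theta^*_{g_n}$ itself would always qualify. Neighborhoods of this size are the usual ones in local minimax theory (Begun et al., 1983).

The following quantities replace the Fisher information in finite samples:
$$\lambda_n=\Lambda(1/n),\qquad \mathcal I_n=\frac{2\lambda_n^2}{n}+\mathcal K(1/n),\qquad \sigma_n^2=\frac1{n\mathcal I_n},\qquad \varepsilon_n=\lambda_n^2\sigma_n^2 .$$
Here $\mathcal I_n$ is the information of the density obtained by replacing each tail of $g$ of mass $1/n$ with an exponential tail. The number $\varepsilon_n\in[1/n,1/2]$ is the share of that information carried by one such tail.

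**Proposition 1.** *For every $g\in\mathcal{SLC}_0$,*
$$(1+C\sqrt{\varepsilon_n})^{-1}\le R_n(g)/\sigma_n^2\le 1+C\sqrt{\varepsilon_n}\qquad\text{and}\qquad \mathcal E_n(g)\asymp\varepsilon_n .$$

This is a finite-sample form of the limit $nR_n(g)\to1/\mathcal I_g$ of Port and Stone (1974). Up to constant factors, $\sigma_n$ is the quantile functional by which Wang and Gao (2026) describe the optimal rate.

Section 2 constructs the estimator and states the characterization. Section 3 gives the lower bound, and Section 4 treats examples. All proofs are in the appendix.

## 2 L-estimator with shape-constrained weights

For regular $g$, the efficient linear combination of order statistics has weight function proportional to $-JJ''$ (Chernoff, Gastwirth and Johns, 1967). Log-concavity says that $J'$ is non-increasing, so these weights are nonnegative. We estimate $J'$ by a monotone sequence and substitute it in this formula.

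Let $N=\lfloor (n+2)/40\rfloor$, and take two disjoint batches of $20N-1$ observations. Within a batch, let $Y_j$ be the order statistic of rank $10j$, for $1\le j\le 2N-1$. For $b\ge a+2$, put $h=\lfloor(a+b)/2\rfloor$ and let $\beta_{ab}$ be the unique solution of
$$\frac1{b-h}\int_{Y_h}^{Y_b}e^{\beta x}dx=\frac1{h-a}\int_{Y_a}^{Y_h}e^{\beta x}dx .$$
Thus $\beta_{ab}$ is the slope of the log-linear density that fits three sample quantiles. Borrowing the min–max formula of isotonic regression, we set
$$\tilde s_j=\min_{1\le a<j}\ \max_{j<b\le 2N-1}\beta_{ab}^+\quad(2\le j\le N),\qquad \tilde s_1=\tilde s_2+\frac1{Y_2-Y_1},\qquad \tilde s_{N+1}=0 .$$
This sequence is non-increasing. Hence the weights
$$\tilde w_j=\frac{(\tilde s_j-\tilde s_{j+1})(\tilde s_1+\dots+\tilde s_j)}{|\tilde s|^2},\qquad 1\le j\le N,$$
are nonnegative, and summation by parts shows that they add up to one. Let $\bar w$ be the average of the weights computed from the batch and from its negative. For a probability vector $w$, put
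$$L(w)=\sum_{j=1}^N w_j\,\frac{Y_j+Y_{2N-j}}2 .$$
With superscripts denoting the batch, the estimator and its standard error are
$$\tilde\theta_n=\frac{L^{(1)}(\bar w^{(2)})+L^{(2)}(\bar w^{(1)})}2,\qquad \tilde\sigma_n=\frac1{\sqrt{40}\,|\tilde s^{(1)}|}.$$

The construction needs no bandwidth, truncation sequence or preliminary estimator. The spacing 10 only ensures that gaps between the $Y_j$ have enough negative moments. L-estimators with estimated weights were used by Sacks (1975) and by Wang and Gao (2026), and the exchange of two batches follows Schick (1986).

### 2.1 Main result

**Theorem 1.** *For any sequence $g_n\in\mathcal{SLC}_0$, the following are equivalent.*

*(A) Some sequence of estimators is adaptive along $g_n$.*

*(B) $\mathcal E_n(g_n)\to0$.*

*(C) $(\theta^*_{g_n}-\theta)/R_n(g_n)^{1/2}\to_d N(0,1)$ under $g_n(\cdot-\theta)$.*

*If $g_n=g$ for all $n$, they are also equivalent to:*

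*(D) $g$ is continuous on $\mathbb R$, and $\psi'(X_1-\theta)$ is in the domain of attraction of the normal law.*

*When these conditions hold, $\tilde\theta_n$ is adaptive along $g_n$, and $(\tilde\theta_n-\theta)/\tilde\sigma_n\to_dN(0,1)$.*

Thus a single estimator is adaptive wherever any estimator is, including one designed for the given sequence. For known densities with power-type singularities, the normal and non-normal limits of $\theta_g^*$ are classical (Ibragimov and Has'minskii, 1981). Theorem 1 shows that the same distinction decides whether $g$ needs to be known, and it assumes nothing about the form of the singularity.

The positive half of Theorem 1 rests on an oracle inequality with leading constant one.

**Theorem 2.** *For every $g\in\mathcal{SLC}_0$,*
$$R_n(\tilde\theta_n,g)\le\big(1+C\,\mathcal E_n(g)^{1/3}\big)\,R_n(g).$$

In particular, $\tilde\theta_n$ is uniformly efficient over any class on which $\mathcal E_n\to0$ uniformly. Since $\mathcal E_n\le1$, it also stays within a constant factor of the Pitman risk when adaptation is impossible.

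## 3 Price of adaptation

We define the local price of adaptation at $g$ by
$$\Pi_n(g)=\inf_T\ \sup\Big\{\frac{R_n(T,f)}{R_n(f)}-1\ :\ f\in\mathcal{SLC}_0,\ H^2(f,g)\le \frac2n\Big\}.$$
The estimator $T$ may depend on $g$.

**Theorem 3.** *For every $g\in\mathcal{SLC}_0$,*
$$c\,\mathcal E_n(g)^{1/2}\le\Pi_n(g)\le C\,\mathcal E_n(g)^{1/3}.$$
*The lower bound holds even if the supremum is restricted to two densities, which depend only on $g$ and $n$.*

One of the two densities has exponential tails, and the other is its truncation. With probability at least of order $\mathcal E_n^{1/2}$, an observation lands so close to the truncation point that the two Pitman estimators differ by $\sigma_n$. No estimator can then be close to both.

The obstruction persists if local uniformity is dropped and one asks only for efficiency at each fixed density.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for every sequence of estimators $T_n$,*
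$$\limsup_{n\to\infty}R_n(T_n,g)/R_n(g)\ge1+c$$
*for all $g$ in a dense $G_\delta$ subset of $\mathcal{SLC}_0$, equipped with the $L_1$ distance.*

## 4 Examples

The symmetrized beta densities of Laha (2021) are proportional to $\{(1-x^2/r)^+\}^{r/2}$, with $r>0$. Their Fisher information is finite exactly when $r>2$.

**Proposition 2.** *The following orders are exact, up to constants depending on $r$.*

| Density | $\mathcal E_n$ | $\Pi_n$ | Adaptation |
|---|---|---|---|
| Uniform; beta with $r<2$ | $1$ | $1$ | impossible |
| Triangular; beta with $r=2$ | $(\log n)^{-1}$ | $(\log n)^{-1/2}$ | possible |
| Beta with $2<r\le10$ | $n^{-(r-2)/(r+2)}$ | $n^{-(r-2)/(2r+4)}$ | possible |
| Laplace | $n^{-1}$ | $n^{-1/3}$ | possible |

*In particular, neither exponent in Theorem 3 can be improved.*

For the values $r=4.5$ and $r=2.1$ in Laha's simulations, the price is of order $n^{-5/26}$ and $n^{-1/82}$, respectively. Near the second density, therefore, every method approaches efficiency extremely slowly.

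The exponent $1/3$ reflects the difficulty of locating a jump of the score. It appears, up to logarithmic factors, in the minimax rates of Lewis et al. (2025) for estimating a monotone score. Our lower bound at the Laplace density uses a perturbation similar to theirs.

## 5 Discussion

In the symmetric log-concave model, the shape of the density can be learned at no first-order cost exactly when the few most extreme observations carry a vanishing share of the information. Otherwise the best use of those observations depends on features of the tails that the sample cannot reveal.

We have not optimized the constants, and we make no claim about the small-sample performance of $\tilde\theta_n$. We also do not determine the limiting value of $\Pi_n$ when adaptation fails, or whether the one step and maximum likelihood estimators of Laha (2021) satisfy Theorem 2.

# Appendix

Appendices A, B and C prove the finite-sample results, and Appendix D deduces Theorem 1 from them. Appendix E treats the examples. Auxiliary lemmas follow the proof that uses them, and standard facts are collected in Appendix F. We take $\theta=0$, write $\chi=-\psi'$, and drop the subscript $n$ from $\lambda_n,\sigma_n,\varepsilon_n$. "Equivariant" refers to translations.

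By Proposition A.1 of Bobkov (1996), the map $g\mapsto J$ identifies $\mathcal{SLC}_0$ with the positive concave functions on $(0,1)$ that are symmetric about $1/2$. Also $Q'=1/J$ and $J'=\psi'\circ Q$. Concavity implies that $J$ is non-decreasing on $(0,1/2]$, that $\Lambda$ is non-increasing, and that $J'\le\Lambda$. It also gives, for $u,v\in(0,1)$,
$$J(v)\le\Lambda(u)\max(u,v)\quad\text{if }u\le1/2,\tag{1}$$
$$J(v)\ge J(u)\min\Big(\frac vu,\frac{1-v}{1-u}\Big).\tag{2}$$

Integrating $Q'=1/J$ and using (2) with $u=1/n$, we find
$$\lambda\,|Q(v)-Q(1/n)|\le|\log(nv)|+n\Big|\log\frac{1-v}{1-1/n}\Big| .$$
Substituting a uniform order statistic for $v$ shows that, in a sample of size between $n/3$ and $n$,
$$\|X_{(i)}-Q(1/n)\|_p\le C_p/\lambda\qquad(i\le20,\ p<\infty).\tag{3}$$

For $u\le1/2$, let $g^{[u]}\in\mathcal{SLC}_0$ agree with $g$ on $[Q(u),-Q(u)]$ and continue with exponential tails of rate $\Lambda(u)$. This replaces $J(v)$ by $\Lambda(u)v$ for $v\le u$. The density $g^{[u]}$ is positive, and its score is bounded by $\Lambda(u)$. If $u\le1/n$, it has the same $\lambda$ and $\sigma$ as $g$. The Fisher information of $g^{[1/n]}$ is $\mathcal I_n$.

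## A Proof of Theorem 2

Put $u_j=j/(2N)$ and $V_j=G(Y_j)$. For $1\le j\le N$, let
$$S_j=2NJ(u_j),\qquad s_j=S_j-S_{j-1},\qquad \Lambda_j=\Lambda(u_j)=S_j/j,$$
with $S_0=0$ and $s_{N+1}=0$. The sequence $s_j$ is non-increasing, and $\tilde s_j$ estimates it. Write $d=\tilde s-s$.

We first compare $s$ with $\mathcal I_n$. Clearly $c\lambda\le s_1\le\lambda$. Since $0\le J'\le s_j$ on $(u_j,u_{j+1})$ for $j<N$,
$$N\mathcal K(u_k)\le\sum_{j\ge k}s_j^2.\tag{4}$$
Moreover, $s_j$ is the average over $(u_{j-1},u_j)$ of the function $J'$ belonging to $g^{[1/n]}$. Jensen's inequality and (4) now give $|s|^2\le N\mathcal I_n\le|s|^2+\lambda^2$. As $40N=n+O(1)$ and $\varepsilon\ge1/n$,
$$\frac{s_1^2}{|s|^2}\asymp\varepsilon,\qquad \frac1{40|s|^2}=(1+O(\varepsilon))\,\sigma^2.\tag{5}$$
Hardy's inequality gives $|s|^2\le\sum_j\Lambda_j^2\le4|s|^2$. Splitting the next sum at $j=1/\varepsilon$, we obtain
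$$\Delta:=|s|^{-2}\sum_{j\le N}\Lambda_j^2\,j^{-1/3}\le C\varepsilon^{1/3}.\tag{6}$$

We will prove that
$$E\tilde\theta_n^2\le(1+C\Delta+C\sqrt\varepsilon)\,\sigma^2.\tag{7}$$
Since $\tilde\theta_n$ is equivariant, the theorem then follows from (6) and Proposition 1, whose proof does not use (7).

**First step: reduction to one batch.** Changing the sign of the first batch preserves the law of the data. It changes the sign of $L^{(1)}(\bar w^{(2)})$ and leaves $L^{(2)}(\bar w^{(1)})$ unchanged. These two variables are therefore orthogonal. The map $w\mapsto EL(w)^2$ is convex, so replacing $\bar w$ by $\tilde w$ can only increase their second moments. Lemma 1, applied conditionally on the weights, gives
$$40\,E\tilde\theta_n^2\le E(|z|+Cz_1)^2\le E|z|^2+C\,E(|z|z_1),\tag{8}$$
where $z_k=\sum_{j\ge k}\tilde w_j/S_j$. We have $z=v/|\tilde s|^2$ with
$$v_k=\sum_{j\ge k}\frac{\tilde s_1+\dots+\tilde s_j}{S_j}\,(\tilde s_j-\tilde s_{j+1}).$$
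Because $\langle z,s\rangle=\sum_j\tilde w_j=1$, the component of $z$ along $s$ has length $1/|s|$. The orthogonal component has length at most $|v-s|/|\tilde s|^2$. With $\Theta=|s|^2/|\tilde s|^2$, this gives
$$|s|^2|z|^2\le1+\Theta^2\frac{|v-s|^2}{|s|^2},\qquad |s|z_1=\Theta\frac{v_1}{|s|}.\tag{9}$$

**Second step: control of $v$.** Below, $K$ runs over the powers of two not exceeding $N$. Since $\Lambda_K^2K^{2/3}\le2\sum_{K/2<j\le K}\Lambda_j^2j^{-1/3}$, Lemma 2 yields
$$\sum_j\big(\|d_j\|_8^2+\|d_j^-\|_p^2\big)\le C_p\Delta|s|^2.\tag{10}$$
The indices $K\le j<2K$ contribute at most $\tilde s_K(K\Lambda_K)^{-1}\sum_{i<2K}|d_i|$ to $|v_k-\tilde s_k|$, and they contribute only if $2K>k$. The Cauchy–Schwarz inequality and the bound $\|\tilde s_K\|_8\le C\Lambda_K$ of Lemma 2 give
$$\|v_k-\tilde s_k\|_4\le C\sum_i\frac{\|d_i\|_8}{\max(i,k)} .$$
The kernel $1/\max(i,k)$ is bounded on $\ell_2$, by Hardy's inequality and its dual. For $k=1$, Lemma 2 bounds the right side by $C\sum_K\Lambda_KK^{-1/6}\le Cs_1$. Consequently,
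$$\sum_k\|v_k-s_k\|_4^2\le C\Delta|s|^2,\qquad \|v_1\|_4\le Cs_1.\tag{11}$$

**Third step: control of $\Theta$.** We have $|\tilde s|\ge|s|-|d^-|$, so $\Theta\le4$ unless $|d^-|>|s|/2$. By (10) with $p=48$ and (6), the latter event has probability at most $C\Delta^{24}\le C\varepsilon^8$. In all cases $\Theta\le|s|^2(Y_2-Y_1)^2$, so $\|\Theta\|_8\le C/\varepsilon$ by (3) and (5). The Cauchy–Schwarz inequality gives $\|\Theta\|_4\le C$.

Combining this with (9) and (11), we obtain $|s|^2E|z|^2\le1+C\Delta$ and $|s|\,\|z_1\|_2\le C\sqrt\varepsilon$. Now (7) follows from (8) and (5). ∎

### A.1 Auxiliary lemmas for the proof of Theorem 2

We represent $V_j=\Gamma_j/\Gamma_{2N}$, where the $\Gamma_j$ are partial sums of independent gamma variables with shape 10 and mean 1. Put $\gamma_{ab}=(\Gamma_b-\Gamma_a)/(b-a)$ and $\gamma=\gamma_{0,2N}$. By Jensen's inequality, $\|1/\gamma_{ab}\|_{9.5}\le C$. We also use the standard beta moment bounds
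$$\|V_j-u_j\|_p\le C_p\sqrt j/N,\qquad \|u_j/V_j\|_9\le C.\tag{12}$$

**Lemma 1.** *Let $w$ be a fixed probability vector and $z_k=\sum_{j\ge k}w_j/S_j$. Then $L(w)=\ell+\rho$, where*
$$\|\ell\|_2\le|z|/\sqrt{20},\qquad \|\rho\|_2\le Cz_1,\qquad \|E(\ell\mid V_1)\|_2\le Cz_1 .$$

*Proof.* Applying (2) in both directions gives $|J(u)/J(t)-1|\le|t-u|/\min(t,1-t)$. Hence, for $u\le1/2$,
$$\Big|Q(v)-Q(u)-\frac{v-u}{J(u)}\Big|\le\frac{(v-u)^2}{J(u)}\Big(\frac1u+\frac1v+\frac1{1-v}\Big).$$
For $u=u_j$ and $v=V_j$, the right side has $L_2$ norm at most $C/S_j$ by (12). The same bound holds for the index $2N-j$ by symmetry. Thus $\|L(w)-\ell\|_2\le Cz_1$ for
$$\ell=N\sum_{j\le N}\frac{w_j}{S_j}(V_j+V_{2N-j}-1)=N\sum_{k\le N}z_k(D_k-D_{2N+1-k}),$$
where $D_k=V_k-V_{k-1}$, $V_0=0$ and $V_{2N}=1$. The vector $(D_k)$ is Dirichlet with all $2N$ parameters equal to 10. Therefore
$$E\ell^2=\frac{N|z|^2}{20N+1},\qquad E(\ell\mid V_1)=\frac{2N^2z_1}{2N-1}(V_1-u_1),$$
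and the lemma follows. ∎

**Lemma 2.** *We have $\|\tilde s_j\|_8\le C\Lambda_j$ for all $j\le N$. For every power of two $K\le N$ and every $p<\infty$,*
$$\sum_{K\le j<2K,\ j\le N}\big(\|d_j\|_8^2+\|d_j^-\|_p^2\big)\le C_p\Lambda_K^2K^{2/3}.$$

*Proof.* **One window.** Fix $a<j<b$ with $j\le N$, and put $q=Y_b-Y_h$. The slope $\beta_{ab}$ is the zero of
$$\Phi(\beta)=\log\frac{(b-h)^{-1}\int_{Y_h}^{Y_b}e^{\beta x}dx}{(h-a)^{-1}\int_{Y_a}^{Y_h}e^{\beta x}dx}.$$
The derivative $\Phi'$ is the difference of the tilted means of the two intervals. Hence $\Phi'>0$, and $\Phi'\ge q/2$ on $[0,\infty)$. On $[Y_a,Y_b]$ we have $J'(V_b)\le\psi'\le J'(V_a)$. Comparing $g$ with the two exponentials having these slopes and passing through $(Y_h,g(Y_h))$ gives
$$\Phi(J'(V_b))\le\log(\gamma_{hb}/\gamma_{ah})\le\Phi(J'(V_a)).$$
With $\xi=|\log(\gamma_{hb}/\gamma_{ah})|$, it follows that
$$J'(V_b)-2\xi/q\le\beta_{ab}^+\le J'(V_a)^++2\xi/q .$$
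By (1), $q\ge(V_b-V_h)/\{\Lambda_j\max(u_j,V_b)\}$. Therefore
$$\frac{2\xi}q\le4\Lambda_j\frac b{b-a}\,\eta_{ab},\qquad\text{where}\quad\eta_{ab}=\frac{\max(\gamma,\gamma_{0b})}{\gamma_{hb}}\,\xi .$$

**A maximal inequality.** For $1\le k\le j$, let $W_{jk}$ be the maximum of $b\,\eta_{ab}/(b-a)$ over all $a<j<b$ with $b-a\ge k$. We claim that
$$\|W_{jk}\|_8+\|\min(W_{jk},1)\|_p\le C_p\,jk^{-3/2}.\tag{13}$$

Consider the windows with $l\le b-a<2l$. They lie within distance $2l$ of $j$, and their halves have lengths between $l/3$ and $l$. Let $A_l$ be the largest deviation from one of $\gamma,\gamma_{0b},\gamma_{ah},\gamma_{hb}$ over these windows. The inequalities of Doob and Marcinkiewicz–Zygmund give $\|A_l\|_p\le C_pl^{-1/2}$.

Let $B_l$ be the largest value of $1/\gamma_{ah}$ and $1/\gamma_{hb}$ over the same windows. Partition the indices into blocks of length $\max(1,\lfloor l/6\rfloor)$. Each half-window contains a whole block, and a bounded number of blocks is involved. Hence $\|B_l\|_{9.5}\le C$.

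The inequality $|\log x|\le C|x-1|\max(1,x^{-1/20})$ shows that
$$\eta_{ab}\le CA_l(1+A_l)(1+B_l)^{21/20}.$$
By Hölder's inequality, this bound has $L_8$ norm at most $Cl^{-1/2}$. Also $b/(b-a)\le j/l+2$. Since $\eta_{ab}\le CA_l$ when $A_l\le1/2$, we always have $\min\{b\,\eta_{ab}/(b-a),1\}\le C(j/l+2)A_l$. Summing over $l=k,2k,4k,\dots$ proves (13).

**Pointwise bounds.** Let $1\le k\le j/2$. In the min–max formula, choose $a=j-k$ for an upper bound and $b=j+k$ for a lower bound. This gives
$$J'(V_{j+k})-4\Lambda_jW_{jk}\le\tilde s_j\le J'(V_{j-k})^++4\Lambda_jW_{jk}.\tag{14}$$
By (1), $J'(V_{j-k})^+\le\Lambda_j\max(1,u_j/V_{j-k})$, which has $L_9$ norm at most $C\Lambda_j$. Taking $k=\lfloor j/2\rfloor$ proves $\|\tilde s_j\|_8\le C\Lambda_j$ for $j\ge2$. For $j=1$, use in addition $(Y_2-Y_1)^{-1}\le\Lambda_1\max(\gamma,2\gamma_{02})/\gamma_{12}$, which also follows from (1). As $d_j^-\le s_j\le\Lambda_j$, the lemma is proved for $K<256$.

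Now let $K\ge256$ and $K\le j<2K$. Let $k$ run over the powers of two in $[(2K)^{2/3},K/4]$, and put
$$\omega_{jk}=J'(u_{j-2k})^+-J'(u_{j+2k})^+,\qquad \nu_k=\Lambda_KKk^{-3/2}.$$
On the event $\{V_{j-k}\ge u_{j-2k},\ V_{j+k}\le u_{j+2k}\}$, (14) gives
$$|d_j|\le\omega_{jk}+4\Lambda_jW_{jk},\qquad d_j^-\le\omega_{jk}+4\Lambda_j\min(W_{jk},1).$$
By (12), the complement has probability at most $C_m(j/k^2)^m$ for every $m$. On the complement we use the upper bound in (14), the bound $d_j^-\le\Lambda_j$, and Hölder's inequality. Together with (13), this yields
$$\|d_j\|_8+\|d_j^-\|_p\le C_p\,x_j,\qquad x_j:=\min_k(\omega_{jk}+\nu_k).$$

**Summation.** We claim that
$$x_j^2\le C\nu_{K/4}^2+C\sum_k\nu_k\omega_{jk}.$$
This is clear if $\omega_{jk}\le\nu_k$ for all $k$. Otherwise take the first $k$ with $\omega_{jk}>\nu_k$. If $k/2$ is in the range, then $x_j\le2\nu_{k/2}\le6\nu_k$. If not, then $x_j\le2\omega_{jk}$ and $\omega_{jk}\le2\Lambda_K\le C\nu_k$. In both cases $x_j^2\le C\nu_k\omega_{jk}$.

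Finally, telescoping gives $\sum_j\omega_{jk}\le4kJ'(u_{K/2})\le8k\Lambda_K$. Hence
$$\sum_jx_j^2\le C\Lambda_K^2\Big(1+K\sum_kk^{-1/2}\Big)\le C\Lambda_K^2K^{2/3}.\qquad∎$$

## B Proof of Proposition 1

**Upper bound.** Take $w_j=S_j(s_j-s_{j+1})/|s|^2$, for which $z=s/|s|^2$. By Lemma 1 and (5), the average of $L(w)$ over the two batches has risk at most $(1+C\sqrt\varepsilon)\sigma^2$.

**Lower bound.** With $\varsigma=R_n(g)^{1/2}$, it suffices to show that
$$1/\varsigma\le1/\sigma+C\lambda.\tag{15}$$
By Fact 3, applied to $g^{[u]}$ as $u\to0$, we may assume that $g$ is positive with bounded score. Write $T=\theta_g^*$, $t_1=4e^2\varsigma$ and $\kappa=1/(2t_1)$. We may assume $\lambda\le\kappa$, as (15) is immediate otherwise.

Put $a=-Q(1/n)$, so that $|\chi|\le\lambda$ on $(-a,a)$. The function $\chi$ clipped at $\pm\lambda$ has mean zero and variance at most $\mathcal I_n$. Fact 2, the Cauchy–Schwarz inequality and symmetry therefore give
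$$1\le\frac\varsigma\sigma+2n\int_a^\infty E(T^+\mid X_1=x)\,\chi(x)g(x)\,dx.\tag{16}$$

To bound the conditional expectation, let $\alpha(t)=\int\sqrt{g(x)g(x-t)}\,dx$. Splitting the affinity of the two product measures on $\{T>t/2\}$ and using Chebyshev's inequality gives $\alpha(t)^n\le4\varsigma/t$. Thus $\alpha(t_1)^{n-1}\le e^{-1}$. The function $\alpha$ is a convolution of log-concave functions, so it is log-concave, and $\alpha(0)=1$. Hence $\alpha(t)^{n-1}\le e^{-2\kappa t}$ for $t\ge t_1$.

Let $\mathcal L(t)=\sum_{i\ge2}\psi(X_i-t)$ and $\tau=\inf\{t\ge0:\mathcal L'(t)\le-2\kappa\}$. For $t\ge t_1$, Markov's inequality gives
$$P(\tau>t)\le P\big(\mathcal L(t)-\mathcal L(0)\ge-2\kappa t\big)\le e^{\kappa t}\alpha(t)^{n-1}\le e^{-\kappa t}.$$
Thus $E\tau\le C\varsigma$.

Let $x_0=\sup\{x:\chi(x)\le\kappa\}\in[a,\infty]$. When $X_1=x$, the full log-likelihood has slope at most $-\kappa$ for $t>\max(\tau,x-x_0)$. Fact 4 gives
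$$E(T^+\mid X_1=x)\le C\varsigma+(x-x_0)^+ .$$
Finally,
$$\int_a^\infty\chi g=g(a)=\frac\lambda n,\qquad\int_{x_0}^\infty(x-x_0)\chi g=\int_{x_0}^\infty g\le\frac{g(a)}\kappa .$$
So the last term of (16) is at most $C\lambda\varsigma$, which proves (15).

**The midrange.** By (3) and symmetry, $EM_n^2\le C/\lambda^2$. Given $X_{(n)}=y\ge0$, the density of $X_{(1)}$ at $Q(v)$ is at most $2nJ(v)(1-v)^{n-2}$, which is at most $C\lambda$ by (1). A density bounded by $C\lambda$ has variance at least $c/\lambda^2$. Hence $EM_n^2\asymp\lambda^{-2}$, and $\mathcal E_n(g)\asymp\lambda^2\sigma^2=\varepsilon$. ∎

## C Proof of Theorem 3 and Corollary 1

The upper bound follows from Theorem 2, Proposition 1 and Lemma 3 below.

For the lower bound, let $f_0=g^{[1/n]}$, and let $-a$ be its quantile of order $\kappa/n$. The absolute constant $\kappa\le1/4$ is chosen later. Put
$$f_1=\frac{f_0\,1_{[-a,a]}}{1-2\kappa/n}.$$
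Both densities are at least $g$ on an interval of $g$-probability $1-2/n$, so $H^2(f_i,g)\le2/n$. Let $P_i$ be the law of the sample under $f_i$, and let $\theta_i^*$ be the corresponding Pitman estimator. In this proof, $\chi$ refers to $f_0$.

**First step: reduction to the two Pitman estimators.** We have $P_1\le2P_0$, and hence $R_n(f_1)\le2R_n(f_0)\le C\sigma^2$. By Fact 5, it is enough to consider equivariant $T$. If $R_n(T,f_i)\le(1+\pi)R_n(f_i)$ for $i=0,1$, then Fact 1 gives
$$E_1(\theta_0^*-\theta_1^*)^2\le4E_0(T-\theta_0^*)^2+2E_1(T-\theta_1^*)^2\le C\pi\sigma^2 .$$
It therefore suffices to prove that
$$P_1(\theta_0^*-\theta_1^*\ge\sigma)\ge c\sqrt\varepsilon.\tag{17}$$

**Second step: an event of constant probability.** Under $P_0$, the variables $\chi(X_j)$ are symmetric, are bounded by $\lambda\le1/\sigma$, and have variance $1/(n\sigma^2)$. Form 64 disjoint groups of $\lfloor(n-1)/64\rfloor$ indices from $\{2,\dots,n\}$. Each group sum has variance $v\ge1/(128\sigma^2)$ and fourth moment at most $3v^2+\lambda^2v\le Cv^2$. By the Paley–Zygmund inequality, it exceeds $\sqrt v/2$ with probability at least $c$. The sum of the remaining terms is nonnegative with probability at least $1/2$. Therefore $P_0(\sum_{j\ge2}\chi(X_j)\ge2/\sigma)\ge c$.

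Put $t=3\sigma$ and
$$F_i=\Big\{\sum_{j\ne i}\chi(X_j-t)\ge2/\sigma\Big\}.$$
We have shown that $F_i$ has probability at least $c$ under $f_0(\cdot-t)$. Since $f_0(x-t)/f_0(x)\le e^3$,
$$\int\frac{f_0(x-t)^2}{f_0(x)}dx-1\le C\int\big(\sqrt{f_0(x-t)}-\sqrt{f_0(x)}\big)^2dx\le Ct^2\mathcal I_n\le\frac Cn .$$
The likelihood ratio of the shifted sample thus has bounded second moment under $P_0$. The Cauchy–Schwarz inequality gives $P_0(F_i)\ge c_0$, where $c_0\in(0,1)$ is absolute and does not depend on $\kappa$. We take $\kappa=c_0/10$.

**Third step: one observation near the endpoint.** Let $\Omega_i$ be the event that $F_i$ holds, that $X_i\in[-a,-a+\sigma]$, and that all other observations lie in $(-a+\sigma,a]$. These events are disjoint.

On $\Omega_i$, the log-likelihood under $f_0$ has slope at least $2/\sigma-\lambda\ge1/\sigma$ on $(-\infty,3\sigma)$. Hence $\theta_0^*\ge2\sigma$ by Fact 4. The likelihood under $f_1$ vanishes to the right of $X_i+a$, so $\theta_1^*\le\sigma$.

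Now $f_0(-a)=\kappa\lambda/n$, and $\log f_0$ is $\lambda$-Lipschitz. The $f_0$-probability of $[-a,-a+\sigma]$ therefore lies between $\kappa\lambda\sigma/(en)$ and $e\kappa/n$. In particular this interval lies in $[-a,a]$, and the event that some $X_j$ with $j\neq i$ is outside $(-a+\sigma,a]$ has $P_0$-probability at most $5\kappa$. By independence,
$$P_1\Big(\bigcup_i\Omega_i\Big)\ge P_0\Big(\bigcup_i\Omega_i\Big)\ge\frac{\kappa\lambda\sigma}e\,(c_0-5\kappa)\ge c\sqrt\varepsilon .$$
This proves (17) and Theorem 3. ∎

**Proof of Corollary 1.** The class $\mathcal{SLC}_0$ is closed in $L_1$, and hence complete. Let $O_k$ be the set of $g$ such that $R_n(T_n,g)>(1+c)R_n(g)$ for some $n\ge k$. The map $g\mapsto R_n(T_n,g)$ is lower semicontinuous by Fatou's lemma. By Fact 3, $O_k$ is therefore open.

Any $g$ is a limit of its normalized restrictions to $[Q(u),-Q(u)]$ as $u\to0$. For each such restriction, $J(0+)>0$ and $\mathcal K$ is bounded, so $\varepsilon_n\to1/2$. If $c$ is a small absolute constant, Theorem 3 provides a member of $O_k$ within Hellinger distance $\sqrt{2/n}$ of the restriction, for every large $n$. Thus $O_k$ is dense, and Baire's theorem applies to $\bigcap_kO_k$. ∎

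### C.1 Auxiliary lemma for the proof of Theorem 3

**Lemma 3.** *Let $M\ge1$, $n\ge2000M$, and let $f,g\in\mathcal{SLC}_0$ satisfy $H^2(f,g)\le M/n$. Then the values of $\varepsilon_n$ at $f$ and $g$ agree up to a factor $C_M$, and so do the values of $\Delta$.*

*Proof.* The distribution functions satisfy $|\sqrt F-\sqrt G|\le\sqrt{2M/n}$. Let $200M/n\le u\le1/10$, and put $x_1=G^{-1}(u)$ and $x_2=G^{-1}(4u)$. Then $F(x_1)/u\in[0.81,1.21]$ and $F(x_2)/u\in[3.61,4.41]$. Also
$$\int_u^{4u}\frac{dv}{J_g(v)}=x_2-x_1=\int_{F(x_1)}^{F(x_2)}\frac{dv}{J_f(v)}.$$
Since $J(u)\le J(ku)\le kJ(u)$ whenever $k\ge1$ and $ku\le1/2$, we obtain $J_f(u)\asymp J_g(u)$. The same inequalities extend the comparison to $[1/n,1/2]$, with a factor $C_M$. The lemma follows because, by (5) and Hardy's inequality,
$$\varepsilon\asymp\frac{\Lambda_1^2}{\sum_j\Lambda_j^2},\qquad\Delta\asymp\frac{\sum_j\Lambda_j^2j^{-1/3}}{\sum_j\Lambda_j^2}.\qquad∎\tag{18}$$

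## D Proof of Theorem 1

By Proposition 1, (B) is equivalent to $\varepsilon\to0$. The lower bound of Theorem 3 shows that (A) implies (B). Under (B), Theorem 2 and Lemma 3 show that $\tilde\theta_n$ is adaptive, which gives (A). Below we write $g$ for $g_n$ and $\varsigma$ for $R_n(g)^{1/2}$.

**(B) implies (C) and the last assertion.** Put $\kappa=\varepsilon^{1/4}$ and $f=g^{[\kappa/n]}$. The laws of the sample under $f$ and $g$ are within $2\kappa$ in total variation. The score of $f$ is bounded by $\lambda/\kappa=o(1/\sigma)$, and
$$\mathcal I_n\le\mathcal I_f\le(1+2\varepsilon/\kappa^2)\,\mathcal I_n .$$
Hence the statistic $A_f$ of Fact 2 satisfies $A_f/\sigma\to_dN(0,1)$ under $f$, by Lindeberg's theorem.

Fact 2 and (7), applied to $f$, give $E_f(\tilde\theta_n-A_f)^2=o(\sigma^2)$. So $\tilde\theta_n/\sigma\to_dN(0,1)$ under $f$, and therefore under $g$. By Fact 1 and Theorem 2, $E_g(\tilde\theta_n-\theta_g^*)^2=o(\sigma^2)$. Since $\varsigma/\sigma\to1$, (C) follows. Finally, (10) gives $|\tilde s|/|s|\to_p1$, so $\tilde\sigma_n/\sigma\to_p1$ by (5).

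**(C) implies (B).** Fix an integer $k\ge2$. We first show that the central part of $g$ accounts for all the accuracy of $\theta_g^*$, in the sense that
$$\liminf_n\ n\,\mathcal K(u_k)\,\varsigma^2\ge1.\tag{19}$$
Write
$$\sqrt g=\big(\sqrt g-\sqrt{J(u_k)}\big)^++\min\big(\sqrt g,\sqrt{J(u_k)}\big).$$
The first term is absolutely continuous, and its derivative has squared $L_2$ norm $\mathcal K(u_k)/4$. The second has supremum $\sqrt{J(u_k)}$ and total variation $2\sqrt{J(u_k)}$. Hence
$$\sqrt2\,H(g,g(\cdot-t))\le\frac t2\sqrt{\mathcal K(u_k)}+\sqrt{2tJ(u_k)} .$$
Take $t=x\varsigma$ with $x>0$ fixed, and denote this Hellinger distance by $H_n$. Since $nJ(u_k)\le Ck\lambda$ and $\lambda\varsigma\le C$,
$$\sqrt{2n}\,H_n\le\frac x2\sqrt{n\mathcal K(u_k)\varsigma^2}+C\sqrt{kx}.\tag{20}$$
In particular, $nH_n^2$ is bounded.

The affinity $(1-H_n^2)^n$ of the two samples is at most the affinity of the corresponding laws of $\theta_g^*/\varsigma$, grouped into any finite partition by intervals. By (C), the latter converges to the grouped affinity of $N(0,1)$ and $N(x,1)$. Its infimum over partitions is $e^{-x^2/8}$. Thus $\liminf\sqrt{2n}\,H_n\ge x/2$. Inserting this in (20) and letting $x\to\infty$ proves (19).

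Next we construct a nearly efficient estimator that ignores the extremes. Let
$$s'=(\Lambda_k,\dots,\Lambda_k,s_{k+1},\dots,s_N),\qquad w_j=S_j(s'_j-s'_{j+1})/|s'|^2,$$
with $s'_{N+1}=0$. These weights are nonnegative, and they sum to $\langle s,s'\rangle/|s'|^2=1$. They give $z=s'/|s'|^2$. Hence $z_1\le|z|/\sqrt k$, and (4) and (19) give
$$|z|^2\le\frac1{N\mathcal K(u_k)}\le(40+o(1))\,\varsigma^2 .$$
Let $\bar L$ be the average of $L(w)$ over the two batches. Lemma 1 and Fact 1 yield $\|\bar L-\theta_g^*\|_2\le(Ck^{-1/4}+o(1))\varsigma$.

Finally, consider the equivariant estimator $U=Y_1^{(1)}-Q(1/n)$. By (3), $\|U\|_2\le C/\lambda$. It is a function of $V_1$ in the first batch, so Lemma 1 gives $|E(\bar LU)|\le Cz_1\|U\|_2$. Using Fact 1 once more,
$$\varsigma^2=E(\theta_g^*U)\le\big(\|\bar L-\theta_g^*\|_2+Cz_1\big)\|U\|_2\le\big(Ck^{-1/4}+o(1)\big)\frac\varsigma\lambda .$$
As $k$ is arbitrary, $\lambda\varsigma\to0$. This is (B), by Proposition 1.

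**Equivalence of (B) and (D).** For fixed $g$, we have $\varepsilon_n=\lambda_n^2/\{2\lambda_n^2+n\mathcal K(1/n)\}$. By monotonicity of $J$ and $\mathcal K$, (B) is equivalent to
$$J(u)^2=o\big(u\,\mathcal K(u)\big)\qquad\text{as }u\to0.\tag{21}$$
The variable $\xi=|\psi'(X_1)|$ is distributed as $J'$ evaluated at a uniform point of $(0,1/2)$. Put $\mathcal V(y)=E(\xi^2;\xi\le y)$.

Assume (21). Since $u\mathcal K(u)\le2J(u)J(1/2)$, we get $J(0+)=0$, which means that $g$ is continuous. If $\xi$ is bounded, (D) is now clear. Otherwise put $u=P(\xi>y)/2$. Then $y\le\Lambda(u)$ and $\mathcal V(y)=\mathcal K(u)$, so
$$\frac{y^2P(\xi>y)}{\mathcal V(y)}\le\frac{2J(u)^2}{u\,\mathcal K(u)}\to0\qquad\text{as }y\to\infty .$$
Fact 6 gives (D).

Conversely, assume (D) and fix $\eta\in(0,1/2)$. For small $u$, let $y$ be the supremum of those $x$ with $ux^2\le\eta\mathcal V(x)$. Then $uy^2=\eta\mathcal V(y)$, and $y\to\infty$ as $u\to0$. Continuity of $g$ and Fact 6 give
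$$J(u)=\int_0^uJ'\le uy+E(\xi;\xi>y)=(1+o(1))\,uy .$$
Also $\mathcal K(u)\ge\mathcal V(y)-2uy^2$. Thus $\limsup J(u)^2/\{u\mathcal K(u)\}\le\eta/(1-2\eta)$. Letting $\eta\to0$ proves (21). ∎

## E Proof of Proposition 2

**Compactly supported examples.** The beta density has $\Lambda(u)\asymp u^{-\alpha}$ with $\alpha=2/(r+2)$. The uniform and triangular densities correspond to $\alpha=1$ and $\alpha=1/2$. By (18),
$$\varepsilon\asymp\Big(\sum_{j\le N}j^{-2\alpha}\Big)^{-1},\qquad\Delta\asymp\varepsilon\sum_{j\le N}j^{-2\alpha-1/3}.$$
This gives the stated orders of $\mathcal E_n$. It also gives $\Delta\le C_r\sqrt\varepsilon$ when $\alpha\ge1/6$, that is, when $r\le10$. Then (7), Proposition 1 and Lemma 3 yield $\Pi_n\le C_r\sqrt\varepsilon$, which matches Theorem 3.

**The Laplace density.** For $g(x)=e^{-|x|}/2$ we have $\varepsilon=1/n$, so only the lower bound needs proof. Let $b=n^{-1/3}/5$, and let $f$ be the density proportional to $e^{-\max(|x|,b)}$. Then
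$$\int g\log(g/f)=e^{-b}-1+\log(1+b)\le b^3/3 .$$
Hence $H^2(f,g)\le2/n$. By Pinsker's inequality, the two laws of the sample are within $1/20$ in total variation.

For both densities, $\lambda=1$ and $\mathcal I_n$ equals the Fisher information, which is $1$ for $g$ and $1/(1+b)$ for $f$. Suppose $T$ has risk ratio at most $1+\pi\le2$ at both. By Fact 5 we may take $T$ equivariant. Fact 2 and Proposition 1 give
$$E_g(T-A_g)^2+E_f(T-A_f)^2\le C(\pi+n^{-1/2})/n .$$
Under $g$, the variable $n(A_g-A_f)$ is a sum of independent symmetric terms, each bounded by one and with variance at least $b/2$. As $nb\ge1$, the Paley–Zygmund inequality gives $P_g\big(|A_g-A_f|\ge\sqrt{b/(8n)}\big)\ge1/10$. The triangle and Chebyshev inequalities then yield
$$\frac1{10}\le\frac1{20}+\frac{C(\pi+n^{-1/2})}b .$$
Therefore $\pi\ge cn^{-1/3}$. ∎

## F Technical facts

**Fact 1** (Lehmann and Casella, 1998, Sections 3.1 and 5.3). *The Pitman estimator is equivariant and minimax, and at $\theta=0$ it has mean zero given the differences $X_i-X_1$. Consequently, every equivariant $T$ with $E_gT^2<\infty$ satisfies*
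$$E_g(\theta_g^*T)=R_n(g),\qquad E_gT^2=R_n(g)+E_g(T-\theta_g^*)^2 .$$

**Fact 2.** *Let $f\in\mathcal{SLC}_0$ be positive with $\chi=-f'/f$ bounded, and put $A_f=(n\mathcal I_f)^{-1}\sum_i\chi(X_i)$. Every equivariant $T$ with $E_fT^2<\infty$ satisfies*
$$E_f\Big(T\sum_i\chi(X_i)\Big)=1,\qquad E_f(T-A_f)^2=E_fT^2-\frac1{n\mathcal I_f}.$$

*Proof.* Differentiate $E_\theta T=\theta+E_0T$ at zero. Dominated convergence applies because $\log f$ is Lipschitz. The second identity follows by expanding the square. ∎

**Fact 3.** *The map $g\mapsto R_n(g)$ is upper semicontinuous on $\mathcal{SLC}_0$ in the $L_1$ distance.*

*Proof.* For $t>0$, the likelihood at $X_{(n)}+t$ is no larger than at $X_{(n)}-t$, so $\theta_g^*\le X_{(n)}$. Likewise $\theta_g^*\ge X_{(1)}$. Set $\theta_g^*=M_n$ where the likelihood integrates to zero. If $g_k\to g$ in $L_1$, then $\int(1+x^2)|g_k-g|\to0$ by Proposition 2 of Cule and Samworth (2010). Hence $R_n(g_k)\le E_{g_k}(\theta_g^*)^2\to R_n(g)$. ∎

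**Fact 4.** *If the logarithm of a positive log-concave density has slope at most $-\kappa<0$ on $(t_0,\infty)$, then its mean is at most $t_0+1/\kappa$. If it has slope at least $\kappa>0$ on $(-\infty,t_0)$, then its mean is at least $t_0-1/\kappa$.*

*Proof.* In the first case, the conditional law of the excess over $t_0$ has a non-increasing likelihood ratio with respect to the exponential law of rate $\kappa$. The second case follows by reflection. ∎

**Fact 5** (Hunt–Stein reduction). *Let $f_0,f_1\in\mathcal{SLC}_0$ with $f_0>0$. If $T$ has finite risk at both, then some equivariant $T'$ satisfies $R_n(T',f_i)\le R_n(T,f_i)$ for $i=0,1$.*

*Proof.* Let $P_i$ be the law of the sample under $f_i$, and put
$$T_K(x)=\frac1{2K}\int_{-K}^K\{T(x+t\mathbf 1)-t\}\,dt .$$
Jensen's inequality gives $E_{f_i}T_K^2\le R_n(T,f_i)$. Along a subsequence, $T_K$ converges weakly in $L_2(P_0+P_1)$ to some $T'$ obeying the same bounds. Since $f_0$ is positive and continuous, the convergence is also weak in $L_2$ on bounded sets. For each $t$, the function $T_K(x+t\mathbf 1)-t-T_K(x)$ has $L_2(P_0)$ norm $O(1/K)$. So $T'(x+t\mathbf 1)=T'(x)+t$ almost everywhere, and Fubini's theorem provides an equivariant version. ∎

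**Fact 6** (Feller, 1971, Sections VIII.9 and XVII.5). *Let $\xi$ be the absolute value of a nondegenerate symmetric variable, and let $\mathcal V(y)=E(\xi^2;\xi\le y)$. The variable is in the domain of attraction of the normal law if and only if $y^2P(\xi>y)=o(\mathcal V(y))$ as $y\to\infty$. In that case, $y\,E(\xi;\xi>y)=o(\mathcal V(y))$.*
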